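\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\intercal}
\newcommand{\ts}{{t_\mathrm{s}}}
\newcommand{\tf}{{t_\mathrm{f}}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}[2]{\alpha_{#1}^{(#2)}}
\DeclareMathOperator{\NBV}{NBV}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of a corrected convergence theorem\\
for weak adjoints of BDF methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beigel, Mommer, Wirsching and Bock sum the discrete adjoints of a backward
differentiation formula (BDF) method to a step function. They state that, for
constant order and stepsize, it converges in total variation to the weak
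adjoint, the primitive of the classical adjoint. This statement is false unless
the adjoint vanishes. We correct it and give a short proof, based on one
convolution identity and Gronwall's inequality. For constant order $k\le6$ and
constant stepsize after a fixed starting procedure, the piecewise linear
interpolant of the step function converges in total variation, the step function
converges uniformly and weak-$*$, and the discrete adjoints converge at inner
time points. We assume that the right hand side, its state Jacobian and the
gradient of the criterion are continuous. If they are locally Lipschitz, the
norm and pointwise errors are of first order. A separate duality argument
extends the uniform and weak-$*$ convergence to zero-stable BDF methods of
variable order and stepsize with bounded coefficients.
\end{abstract}

\section{Introduction}

Let $y:[\ts,\tf]\to\real^d$ solve the initial value problem
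\begin{equation}\label{eq:ivp}
\dot y(t)=f(t,y(t)),\qquad y(\ts)=y_\mathrm{s},
\end{equation}
and let $J(y(\tf))$ be a scalar criterion. The response of this criterion to
perturbations of the trajectory is measured by the classical adjoint $\lambda$,
defined by
\begin{equation}\label{eq:adj}
\dot\lambda(t)=-f_y(t,y(t))^\T\lambda(t),\qquad \lambda(\tf)=J'(y(\tf))^\T .
\end{equation}
One can approximate $\lambda$ by integrating \eqref{eq:adj}, or by
differentiating the integrator for \eqref{eq:ivp} in reverse mode with frozen
stepsizes and orders. The second way, Bock's internal numerical differentiation
\cite{Bock1987}, yields the discrete adjoints $\lambda_n$.

Differentiating a Runge--Kutta method leads to another Runge--Kutta method, see
\cite{Hager2000}. Differentiating a multistep method usually leads to a scheme
that is inconsistent with \eqref{eq:adj}, although the sensitivities with
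respect to $y_\mathrm{s}$ converge \cite{Bock1987,Sandu2008}. For BDF methods on
uniform grids only the steps at the two ends of the interval are affected, see
also \cite{Albi2018,Lang2020}.

Beigel, Mommer, Wirsching and Bock \cite{BMWB} interpret the BDF method and its
adjoint as a Petrov--Galerkin scheme, a viewpoint taken up for error estimation
in \cite{Beigel2012}. In it, the \emph{weak adjoint} $\Lambda$ is approximated
by a step function $\Lambda^h$,
\begin{equation}\label{eq:weak}
\Lambda(t)=\int_\ts^t\lambda(\tau)\td\tau,\qquad
\Lambda^h(t)=\sum_{n\ge1:\ t_n\le t}(t_n-t_{n-1})\,\lambda_n .
\end{equation}
Their main convergence result \cite[Theorem~5]{BMWB} asserts that
$\Lambda^h\to\Lambda$ in the total variation norm for non-adaptive
methods.\footnote{All statement numbers and comments refer to the arXiv version
of September 2011. We have not compared its text with the journal version or
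with \cite{Beigel2012}.} They derive it from the convergence of the $\lambda_n$
at inner points \cite[Theorem~4]{BMWB}, and conclude from it that $\Lambda^h$
converges pointwise with order one.

The theorem cannot be proved as stated, because the variations of a step
function and of a smooth function add when one is subtracted from the other.
We show that it becomes true once the nodal values of $\Lambda^h$ are joined by
straight lines. The unmodified $\Lambda^h$ converges uniformly and weak-$*$,
while its distance from $\Lambda$ in total variation tends to twice the norm of
$\Lambda$. We also recover the convergence at inner points. These results hold
for non-adaptive methods of order at most six and continuous $f$, $f_y$, $J'$.
The linear rates hold if these three functions are locally Lipschitz.

The only earlier argument we know is that of \cite{BMWB}. It uses a spline
through the nominal values, an auxiliary adjoint equation, a Neumann expansion
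of the first adjoint steps, Henrici's asymptotic theorem on starting errors
\cite[Theorem~4.3]{Henrici1963}, and a cancellation to be checked for each
order. We need none of these. We invert the difference operator on the adjoint
initialization and main steps together. This turns the scheme into a quadrature
of the integral form of \eqref{eq:adj}, with weights that tend to one
geometrically, and Gronwall's inequality finishes the proof.

The tools are classical. The weights are those of the reducible quadrature rules
of Wolkenfelt \cite{Wolkenfelt1982} and of Lubich's convolution quadrature
\cite{Lubich1988}. Combining such weights with a Gronwall argument is a standard
way to prove stability of multistep methods \cite[Ch.~5]{Henrici1962}, and their
geometric convergence is well known, cf.\ the proof of
\cite[Theorem~3.2]{Soderlind2018}. Our contribution is the corrected theorem and
the observation that these tools handle the inconsistent adjoint initialization
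at no extra cost.

Section~\ref{sec:setting} fixes the assumptions and the schemes.
Section~\ref{sec:conv} proves the corrected theorem. Section~\ref{sec:adapt}
establishes uniform and weak-$*$ convergence for zero-stable adaptive methods;
for adaptive methods \cite{BMWB} gives numerical evidence. The examples of
Section~\ref{sec:ex} show the limits of the statements.

\section{Initial value problems, BDF methods and their adjoints}
\label{sec:setting}

This section collects the notation and the textbook facts that we use.

\subsection{Assumptions and norms}

We always assume (H1) below. Hypothesis (H2) is needed only for rates.
\begin{itemize}
\item[(H1)] $f$ and $f_y$ are continuous on an open set $\mathcal D$ containing
the graph of $y$, and $J$ is continuously differentiable near $y(\tf)$.
\item[(H2)] In addition, $f$, $f_y$ and $J'$ are locally Lipschitz in all their
arguments.
\end{itemize}
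We write $|\cdot|$ for the Euclidean norm and its matrix norm,
$\|\cdot\|_\infty$ for the supremum norm, and $\omega_g$ for the modulus of
continuity of $g$. As in \cite{BMWB}, $\NBV$ is the space of functions
$\Psi:[\ts,\tf]\to\real^d$ of bounded variation that vanish at $\ts$ and are
right continuous on $(\ts,\tf)$. Its norm is
$\|\Psi\|_{\NBV}=\max_i\Var\Psi_i$, and it is the dual of $C^0[\ts,\tf]^d$ under
the pairing $\int g^\T\td\Psi$.

\subsection{The nominal scheme and the discrete adjoint scheme}

Take a grid $\ts=t_0<\dots<t_N=\tf$ with $h_n=t_{n+1}-t_n$ and $h=\max_nh_n$,
and orders $1\le k_n\le\min\{6,n+1\}$. The BDF method is
\begin{equation}\label{eq:bdf}
y_0=y_\mathrm{s},\qquad
\sum_{i=0}^{k_n}\al{i}{n}y_{n+1-i}=h_nf(t_{n+1},y_{n+1}),\quad 0\le n<N.
\end{equation}
Its coefficients are determined by
$\sum_i\al{i}{n}p(t_{n+1-i})=h_n\dot p(t_{n+1})$ for all polynomials $p$ of
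degree at most $k_n$, and $\al{i}{n}=0$ for $i>k_n$. In particular,
$\al{0}{n}=\sum_{i=1}^{k_n}h_n/(t_{n+1}-t_{n+1-i})\ge1$. Put
\[
B(t)=f_y(t,y(t))^\T,\quad B_n=f_y(t_n,y_n)^\T,\quad
\eta=J'(y(\tf))^\T,\quad \eta^h=J'(y_N)^\T .
\]
With the Kronecker symbol $\delta_{nN}$, the discrete adjoint scheme
\cite[(10)]{BMWB} reads
\begin{equation}\label{eq:dadj}
\sum_{j=n}^N\al{j-n}{j-1}\lambda_j=h_{n-1}B_n\lambda_n+\delta_{nN}\,\eta^h,
\qquad 1\le n\le N.
\end{equation}

A method is \emph{non-adaptive} if there are fixed $k\le6$ and $m$ with the
following two properties. For $n<m$, the orders $k_n$ and the ratios $h_n/h$ do
not depend on $h$. For $n\ge m$, we have $h_n=h$ and $\al{i}{n}=\alpha_i$, the
coefficients of the equidistant formula,
\[
\alpha(z)=\sum_{i\ge0}\alpha_iz^i=\sum_{l=1}^k\frac{(1-z)^l}{l}.
\]
This covers the methods of \cite[Sect.~6]{BMWB} and allows shorter starting
steps.

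\subsection{Three classical facts}

\begin{itemize}
\item[(F1)] \emph{Strong stability.} For $k\le6$, the only zero of $\alpha$ in
$|z|\le1$ is $z=1$, see \cite[Sect.~III.3]{Hairer1993} and
\cite[Sect.~1]{Lubich1988}.
\item[(F2)] \emph{Nominal convergence.} For a non-adaptive method and small $h$,
\eqref{eq:bdf} has a solution with $\max_n|y_n-y(t_n)|\to0$ as $h\to0$. Under
(H2) this error is $\mO(h)$. See \cite[Sects.~III.4--5]{Hairer1993}; the proof
is recalled in Lemma~\ref{lem:nom}. We always take this solution.
\item[(F3)] \emph{Gronwall's inequality.} Let $a,b,x_n\ge0$ and $bh\le\frac12$.
If $x_n\le a+b\sum_{j=n}^Nh_{j-1}x_j$ for $n_0\le n\le N$, then
$x_n\le2a\,e^{2b(\tf-\ts)}$ for these $n$. Indeed, absorbing the term $j=n$ and
using induction gives $x_n\le2a\prod_{j>n}(1+2bh_{j-1})$.
\end{itemize}

All our estimates are expressed through the data error
\[
\eps=h+|\eta^h-\eta|+\max_{1\le n\le N}\ \max_{t_{n-1}\le t\le t_n}|B_n-B(t)| .
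\]
By (F2) and the uniform continuity of $f_y$ near the graph of $y$,
\begin{equation}\label{eq:eps}
\eps\to0\quad\text{under (H1)},\qquad \eps=\mO(h)\quad\text{under (H2)}.
\end{equation}
From now on $h$ is sufficiently small. The constants $C$, and those in
$\mO(\cdot)$, depend only on the problem and the method. Thus
$|B_n|,|\eta^h|\le C$, and $\al{0}{n-1}I-h_{n-1}B_n$ has an inverse of norm at
most $2$. Hence \eqref{eq:dadj} determines $\lambda_N,\dots,\lambda_1$ uniquely.

\section{Convergence analysis for non-adaptive methods}
\label{sec:conv}

We first estimate the error of the discrete adjoints, uniformly up to the final
time. Summing this estimate gives the main theorem.

\subsection{Approximation of the classical adjoint}

Define weights $u_j$ by $1/\alpha(z)=\sum_{j\ge0}u_jz^j$, that is, by
\begin{equation}\label{eq:conv}
\sum_{i=0}^ju_i\,\alpha_{j-i}=\delta_{j0},\qquad j\ge0.
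\end{equation}
For example, $u_j=1-3^{-j-1}$ when $k=2$.

\begin{lemma}\label{lem:u}
There is a $q\in(0,1)$ such that $|u_j-1|\le Cq^j$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Since $\alpha(z)=(1-z)+\mO((1-z)^2)$, the rational function
$1/\alpha(z)-1/(1-z)=\sum_j(u_j-1)z^j$ has no pole at $z=1$. By (F1) it is
therefore holomorphic in a disc of radius greater than one.
\end{proof}

\begin{theorem}\label{thm:inner}
Assume \textup{(H1)} and let the method be non-adaptive. Then
\begin{equation}\label{eq:inner}
\lambda_n=\lambda(t_n)+(u_{N-n}-1)\,\eta+\mO(\eps)
\qquad\text{uniformly for } m<n\le N,
\end{equation}
and $|\lambda_n|\le C$ for $1\le n\le N$.
\end{theorem}

\begin{proof}
Let $n>m$. The equations \eqref{eq:dadj} with indices $j=n,\dots,N$ contain only
the constant coefficients $\alpha_i$. Multiply the $j$th by $u_{j-n}$ and add.
By \eqref{eq:conv} the left hand side collapses to $\lambda_n$:
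\begin{equation}\label{eq:volterra}
\lambda_n=u_{N-n}\,\eta^h+h\sum_{j=n}^Nu_{j-n}B_j\lambda_j .
\end{equation}
The vectors $\mu_n=\lambda(t_n)+(u_{N-n}-1)\eta$ satisfy the same relation up to
$\mO(\eps)$, because
\begin{align*}
\mu_n&=u_{N-n}\,\eta+\int_{t_n}^\tf B(t)\lambda(t)\td t\\
&=u_{N-n}\,\eta^h+h\sum_{j=n}^NB_j\lambda(t_j)+\mO(\eps)\\
&=u_{N-n}\,\eta^h+h\sum_{j=n}^Nu_{j-n}B_j\mu_j+\mO(\eps).
\end{align*}
The first line is \eqref{eq:adj} in integral form. The second holds since
$\lambda$ is Lipschitz, so that $|B(t)\lambda(t)-B_j\lambda(t_j)|\le C\eps$ on
$[t_{j-1},t_j]$, and since the extra term $j=n$ is $\mO(h)$. The third holds
since $|u_{j-n}\mu_j-\lambda(t_j)|\le C(q^{j-n}+q^{N-j})$ by Lemma~\ref{lem:u},
and these numbers have a bounded sum. Subtracting from \eqref{eq:volterra} gives
\[
|\lambda_n-\mu_n|\le C\eps+Ch\sum_{j=n}^N|\lambda_j-\mu_j| ,
\]
and (F3) yields \eqref{eq:inner}. In particular, $\lambda_n$ is bounded for
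$n>m$. The values $\lambda_m,\dots,\lambda_1$ arise from $m$ further steps of
\eqref{eq:dadj} with bounded coefficients, so they are bounded too.
\end{proof}

If $t_n$ stays in a fixed compact subset of $(\ts,\tf)$, then $n>m$ and
$q^{N-n}\le h$ for small $h$. Hence $\lambda_n-\lambda(t_n)=\mO(\eps)$ there.
Under (H2) this is the conclusion of \cite[Theorem~4]{BMWB}.

\subsection{Approximation of the weak adjoint}

Let $\bar\Lambda^h$ be the continuous piecewise linear function that agrees with
$\Lambda^h$ at $t_0,\dots,t_N$. Its slope on $(t_{n-1},t_n)$ is $\lambda_n$. The
following is our main result.

\begin{theorem}\label{thm:main}
Assume \textup{(H1)} and let the method be non-adaptive. Then
\begin{align}
\|\bar\Lambda^h-\Lambda\|_{\NBV}&\le C\eps,\label{eq:tv}\\
\|\Lambda^h-\Lambda\|_\infty&\le C\eps,\label{eq:sup}\\
\Big|\int_\ts^\tf g^\T\td(\Lambda^h-\Lambda)\Big|
&\le C\big(\eps\|g\|_\infty+\omega_g(h)\big)
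\quad\text{for all }g\in C^0[\ts,\tf]^d,\label{eq:star}
\end{align}
where $\eps\to0$ as $h\to0$, and $\eps=\mO(h)$ under \textup{(H2)}. On the other
hand,
\begin{equation}\label{eq:neg}
\|\Lambda^h-\Lambda\|_{\NBV}=2\|\Lambda\|_{\NBV}+\mO(\eps).
\end{equation}
Thus $\Lambda^h$ itself converges to $\Lambda$ in total variation if and only if
$J'(y(\tf))=0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:inner}, Lemma~\ref{lem:u} and the Lipschitz continuity of
$\lambda$,
\[
\|\bar\Lambda^h-\Lambda\|_{\NBV}
\le\sum_{n=1}^N\int_{t_{n-1}}^{t_n}|\lambda_n-\lambda(t)|\td t
\le Cmh+Ch\sum_{n=m+1}^N(\eps+q^{N-n})\le C\eps .
\]
This is \eqref{eq:tv}. It implies \eqref{eq:sup} and \eqref{eq:star}, because
$|\lambda_n|\le C$ gives $\|\Lambda^h-\bar\Lambda^h\|_\infty\le Ch$ and
\[
\Big|\int_\ts^\tf g^\T\td(\Lambda^h-\bar\Lambda^h)\Big|
=\Big|\sum_{n=1}^N\int_{t_{n-1}}^{t_n}\big(g(t_n)-g(t)\big)^\T\lambda_n\td t\Big|
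\le C\omega_g(h).
\]
Finally, in each component the measure $\mathrm d\Lambda_i^h$ is concentrated on
the grid, which is a null set for $\mathrm d\Lambda_i$. Together with
\eqref{eq:tv} this gives
\[
\Var(\Lambda_i^h-\Lambda_i)=\Var\Lambda_i^h+\Var\Lambda_i
=\Var\bar\Lambda_i^h+\Var\Lambda_i=2\Var\Lambda_i+\mO(\eps).
\]
This proves \eqref{eq:neg}. By \eqref{eq:adj}, $\Lambda=0$ exactly when
$\eta=0$.
\end{proof}

\section{Extension to variable order and variable stepsize}
\label{sec:adapt}

On general grids the discrete adjoints need not converge. We show that
\eqref{eq:sup} and \eqref{eq:star} remain true as long as the nominal scheme is
stable.

\subsection{Zero-stable families}

Let $A$ be the lower triangular $N\times N$ matrix with entries
$A_{jn}=\al{j-n}{j-1}$ for $j\ge n$. We call a family of schemes \eqref{eq:bdf}
with $h\to0$ \emph{zero-stable} if all $\al{i}{n}$ and all entries of $A^{-1}$
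are bounded by a common constant. The columns of $A^{-1}$ are the responses of
the scheme for $\dot y=0$ to a unit perturbation of one step, so this is the
usual requirement, cf.\ \cite[Sect.~III.5]{Hairer1993}.

Non-adaptive methods are zero-stable. Indeed, $(A^{-1})_{jn}=u_{j-n}$ for
$j\ge n>m$, and the other columns follow from $A^{-1}A=I$ by $m$ substitution
steps. Methods of orders one and two are zero-stable if the ratios
$r=h_n/h_{n-1}$ stay below a constant smaller than $1+\sqrt2$, the bound of
Grigorieff \cite{Grigorieff1983}. There each step multiplies the difference of
consecutive entries in a column of $A^{-1}$ by $0$ or by $r^2/(1+2r)$, which is
then uniformly less than one.

Write $D_jw=\sum_i\al{i}{j-1}w(t_{j-i})$ and $S_j=[t_{j-k_{j-1}},t_j]$. Each
$S_j$ has length at most $6h$, and the lengths sum to at most $6(\tf-\ts)$. The
formulas are exact for affine functions. Hence, for Lipschitz $w$ and any
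$v\in\real^d$,
\begin{equation}\label{eq:cons}
|D_jw-h_{j-1}v|
=\Big|\sum_i\al{i}{j-1}\int_{t_j}^{t_{j-i}}(\dot w-v)\td t\Big|
\le C\int_{S_j}|\dot w-v|\td t .
\end{equation}
For completeness we recall the classical proof of nominal convergence under our
assumptions.

\begin{lemma}\label{lem:nom}
Under \textup{(H1)}, the assertions of \textup{(F2)}, and hence \eqref{eq:eps},
hold for every zero-stable family.
\end{lemma}

\begin{proof}
Multiply $f$ by a smooth cutoff that has compact support in $\mathcal D$ and
equals one near the graph of $y$. Then $f$ is globally Lipschitz in the state,
and for small $h$ each step of \eqref{eq:bdf} is uniquely solvable by
contraction. By \eqref{eq:cons},
$\sum_j|D_jy-h_{j-1}\dot y(t_j)|\le C\omega_{\dot y}(h)$. Applying $A^{-1}$ to
the equations for $e_n=y_n-y(t_n)$ gives
$|e_n|\le C\omega_{\dot y}(h)+C\sum_{j=1}^nh_{j-1}|e_j|$. By (F3) with the
indices reversed, $|e_n|\le C\omega_{\dot y}(h)$. So the cutoff is inactive for
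small $h$. Under (H2), $\dot y$ is Lipschitz.
\end{proof}

\subsection{Convergence by duality}

We test \eqref{eq:adj} and \eqref{eq:dadj} with one and the same solution of the
linearized problem. This is the duality argument familiar from Galerkin methods
\cite{Johnson1988}, with the roles of state and adjoint exchanged.

\begin{theorem}\label{thm:adapt}
Assume \textup{(H1)}. For every zero-stable family, the discrete adjoints are
uniformly bounded, and \eqref{eq:sup} and \eqref{eq:star} hold.
\end{theorem}

\begin{proof}
The matrix on the left of \eqref{eq:dadj} is $A^\T$. Inverting it gives
$|\lambda_n|\le C+C\sum_{j=n}^Nh_{j-1}|\lambda_j|$, so $|\lambda_n|\le C$ by
(F3).

Let $g$ be piecewise continuous, and let $w$ solve $\dot w=B^\T w+g$ with
$w(\ts)=0$. Then $\|w\|_\infty+\|\dot w\|_\infty\le C\|g\|_\infty$. Integrating
$\frac{\mathrm d}{\mathrm dt}(\lambda^\T w)=\lambda^\T g$ gives
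\[
\eta^\T w(\tf)=\int_\ts^\tf\lambda^\T g\td t .
\]
Multiplying \eqref{eq:dadj} by $w(t_n)^\T$ and summing over $n$ gives, since
$w(t_0)=0$,
\[
(\eta^h)^\T w(\tf)=\sum_{j=1}^Nh_{j-1}\lambda_j^\T g(t_j)
+\sum_{j=1}^N\lambda_j^\T(D_jw-h_{j-1}v_j),\qquad v_j=B_j^\T w(t_j)+g(t_j).
\]
Consecutive $B_n$ differ by at most $2\eps$, so $|B(t)-B_j|\le C\eps$ on $S_j$.
Hence $|\dot w(t)-v_j|\le C\eps\|g\|_\infty+|g(t)-g(t_j)|$ almost everywhere on
$S_j$. Subtract the two identities and apply \eqref{eq:cons}:
\[
\Big|\sum_{j=1}^Nh_{j-1}\lambda_j^\T g(t_j)-\int_\ts^\tf\lambda^\T g\td t\Big|
\le C\eps\|g\|_\infty+C\sum_{j=1}^N\int_{S_j}|g(t)-g(t_j)|\td t .
\]
For continuous $g$ the last sum is at most $C\omega_g(h)$, which proves
\eqref{eq:star}. Now let $g$ equal a unit vector $e$ on $[\ts,\theta]$ and
vanish elsewhere. The left hand side is then
$|e^\T(\Lambda^h-\Lambda)(\theta)|$. At most six of the integrals on the right
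are nonzero, and each is at most $6h$. This proves \eqref{eq:sup}.
\end{proof}

\section{Examples}
\label{sec:ex}

The following problems are posed on $[0,1]$ with $y_\mathrm{s}=0$. All of them
can be solved by hand.

\subsection{Non-adaptive methods}

We use the implicit Euler method with $h=1/N$.

\paragraph{The total variation norm}
For $f=0$ and $J(y)=y$ we have $\lambda_n=\lambda(t)=1$. Still,
$\Lambda^h-\Lambda$ is a sawtooth with $N$ teeth of height $h$, so its variation
is $2$ for every $N$. The example also locates the gap in the proof of
\cite[Theorem~5]{BMWB}. That proof replaces $\int\lambda g\td t$ by its
trapezoidal sum with an error $\mO(h^2)$, and then takes the supremum over
$\|g\|_\infty=1$. The error is not uniform in $g$: for $g(t)=\cos(2\pi t/h)$ the
integral is $0$ and the sum is $1$.

\paragraph{Regularity of the criterion}
For $f(t,y)=2t$ we have $y_n=t_n^2+ht_n$, and
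\[
\lambda_n-\lambda(t_n)=\Lambda^h(1)-\Lambda(1)=J'(1+h)-J'(1).
\]
For $J(y)=\frac12(y-1)^2$ this equals $h$, so the linear rate is attained. For
$J(y)=\frac23|y-1|^{3/2}$ it equals $\sqrt h$, so (H1) does not imply that rate.
For the differentiable function $J(y)=(y-1)^2\sin(2\pi/(y-1))$, $J(1)=0$, it
equals $-2\pi$. Thus the continuity of $J'$, which is not listed among the
hypotheses of \cite{BMWB}, cannot be omitted.

\paragraph{Regularity of the right hand side}
Append the equation $\dot x=\frac23|y-t^2|^{3/2}$ to $\dot y=2t$, and take the
criterion $x(1)$. The $y$-component of $\lambda$ vanishes. That of $\lambda_n$
is $h\sum_{j=n}^N\sqrt{ht_j}$, which has exact order $\sqrt h$ at inner points.
So the hypothesis $f\in C^1$ of \cite[Theorem~4]{BMWB} does not suffice for the
linear rate, even when the criterion is linear.

\subsection{Variable stepsizes}

Let $f=0$ and $J(y)=y$. Use stepsizes that alternate between $h$ and $h/2$, with
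order two after the first step. This family is zero-stable. Adding the equations
\eqref{eq:dadj} with indices $n,\dots,N$ gives
\[
\al{0}{n-1}\lambda_n-\al{2}{n}\lambda_{n+1}=1,\qquad 2\le n<N.
\]
A second order step with ratio $r$ has $\alpha_0=(1+2r)/(1+r)$ and
$\alpha_2=r^2/(1+r)$. If $h_{n-1}=h/2$, both coefficients above equal $4/3$, so
$\lambda_n-\lambda_{n+1}=3/4$. The interval $[t_{n-1},t_{n+1}]$, of length
$3h/2$, then contributes at least $3h/8$ to $\Var(\bar\Lambda^h-\Lambda)$.
Therefore $\liminf_{h\to0}\|\bar\Lambda^h-\Lambda\|_{\NBV}\ge1/4$, and
\eqref{eq:tv} cannot be added to Theorem~\ref{thm:adapt}.

\section{Summary and outlook}

The step function of \cite{BMWB} does not converge in total variation to a
nonzero weak adjoint. Under (H1) it converges uniformly and weak-$*$ for every
zero-stable family of BDF methods. For non-adaptive methods its piecewise linear
interpolant also converges in total variation, as a consequence of the single
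identity \eqref{eq:volterra}. Under (H2) the errors in both norms are $\mO(h)$.

Our constants depend on a bound for $f_y$. Estimates that are uniform in the
stiffness of the problem would require further assumptions and are not addressed
here.

\begin{thebibliography}{99}

\bibitem{Albi2018}
Albi, G., Herty, M., Pareschi, L.: Linear multistep methods for optimal control
problems and applications to hyperbolic relaxation systems. arXiv:1807.08547
(2018)

\bibitem{Beigel2012}
Beigel, D.: Efficient goal-oriented global error estimation for BDF-type methods
using discrete adjoints. Dissertation, Universit\"at Heidelberg (2012)

\bibitem{BMWB}
Beigel, D., Mommer, M.S., Wirsching, L., Bock, H.G.: Approximation of weak
adjoints by reverse automatic differentiation of BDF methods. arXiv:1109.3061
(2011). Journal version: Numer. Math. \textbf{126}, 383--412 (2014)

\bibitem{Bock1987}
Bock, H.G.: Randwertproblemmethoden zur Parameteridentifizierung in Systemen
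nichtlinearer Differentialgleichungen. Bonner Mathematische Schriften
\textbf{183} (1987)

\bibitem{Grigorieff1983}
Grigorieff, R.D.: Stability of multistep-methods on variable grids. Numer. Math.
\textbf{42}, 359--377 (1983)

\bibitem{Hager2000}
Hager, W.W.: Runge--Kutta methods in optimal control and the transformed adjoint
system. Numer. Math. \textbf{87}, 247--282 (2000)

\bibitem{Hairer1993}
Hairer, E., N{\o}rsett, S.P., Wanner, G.: Solving Ordinary Differential
Equations I, 2nd edn. Springer, Berlin (1993)

\bibitem{Henrici1962}
Henrici, P.: Discrete Variable Methods in Ordinary Differential Equations.
Wiley, New York (1962)

\bibitem{Henrici1963}
Henrici, P.: Error Propagation for Difference Methods. Wiley, New York (1963)

\bibitem{Johnson1988}
Johnson, C.: Error estimates and adaptive time-step control for a class of
one-step methods for stiff ordinary differential equations. SIAM J. Numer. Anal.
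\textbf{25}, 908--926 (1988)

\bibitem{Lang2020}
Lang, J., Schmitt, B.A.: Discrete adjoint implicit Peer methods in optimal
control. arXiv:2002.12081 (2020)

\bibitem{Lubich1988}
Lubich, C.: Convolution quadrature and discretized operational calculus. I.
Numer. Math. \textbf{52}, 129--145 (1988)

\bibitem{Sandu2008}
Sandu, A.: Reverse automatic differentiation of linear multistep methods. In:
Advances in Automatic Differentiation, Lect. Notes Comput. Sci. Eng.
\textbf{64}, pp.~1--12. Springer, Berlin (2008)

\bibitem{Soderlind2018}
S\"oderlind, G., Fekete, I., Farag\'o, I.: On the zero-stability of multistep
methods on smooth nonuniform grids. arXiv:1804.04553 (2018)

\bibitem{Wolkenfelt1982}
Wolkenfelt, P.H.M.: The construction of reducible quadrature rules for Volterra
integral and integro-differential equations. IMA J. Numer. Anal. \textbf{2},
131--152 (1982)

\end{thebibliography}

\end{document}
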